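# On the Limiting Domain and the Convergence of the Policy Iteration for Infinite-Horizon Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded domain, policy iteration (PI) passes to a sublevel set of the current value function at every step in order to retain forward invariance. The convergence theorem of Ehring, Azmi and Haasdonk for this scheme assumes that a domain survives, that an optimal controller exists on it and leaves it invariant, and that the iterates are locally bounded in $C^2$. We improve this theorem for smooth control-affine problems with quadratic control cost and a finite initial level. The level lost in each step equals the largest change of the value function, so the iterates always converge uniformly. Suppose that a domain survives and that the divergences of the closed-loop fields obey a local one-sided $L^1$ growth condition on it. Then the limit is the optimal value function, and the limiting domain lies between an open and a closed sublevel set of it with the same level. If the state cost has a positive-definite Hessian at the origin, a domain does survive whenever the Hessians of the iterates are uniformly bounded near the origin. A linear bound on their gradients and a scale-invariant Hölder bound with exponent above $1/3$ also suffice, and we obtain convergence rates. For such costs and analytic data, no bound has to be assumed. For the double integrator with a degenerate polynomial cost, the domains collapse to a point although all Hessians stay bounded.

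**Key words:** policy iteration, Hamilton–Jacobi–Bellman equation, forward invariance, infinite-horizon optimal control

**MSC:** 49L20, 49N35, 49J15, 49L12

## 1 Introduction

Optimal feedback laws for nonlinear systems are usually computed from the optimal value function (VF). We consider

$$
v^*(x)=\inf_{\mathbf u}\int_0^\infty\big[h(\mathbf x(t))+|\mathbf u(t)|_R^2\big]\,dt,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N, \tag{OCP}
$$

where $|u|_R^2=\langle u,Ru\rangle$. The infimum is taken over measurable, essentially bounded controls whose trajectory exists for all $t\ge0$ and satisfies $\liminf_{t\to\infty}|\mathbf x(t)|=0$.

**Assumption 1.1.** The maps $f:\mathbb R^N\to\mathbb R^N$, $g:\mathbb R^N\to\mathbb R^{N\times M}$ and $h:\mathbb R^N\to\mathbb R$ are $C^\infty$, and $R$ is symmetric positive-definite. Moreover, $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$.

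The condition at $t=\infty$ only excludes escape to infinity. It is automatic for bounded trajectories of finite cost, and for all trajectories of finite cost if $\liminf_{|x|\to\infty}h(x)>0$. We call $h$ *nondegenerate* if its Hessian $H_h(0)$ is positive-definite.

Policy iteration (PI) approximates $v^*$ through linear problems. Given a feedback $u_s$, it solves the generalized Hamilton–Jacobi–Bellman (GHJB) equation

$$
\langle f+gu_s,\nabla v_s\rangle+h+|u_s|_R^2=0,\qquad v_s(0)=0, \tag{1.1}
$$

and then sets $u_{s+1}=-\frac12R^{-1}g^\top\nabla v_s$. The new feedback may steer the state out of the set on which $v_s$ is known. Ehring, Azmi and Haasdonk [4] therefore continue on the largest sublevel set $\Omega_s=\{v_s<c_s\}$ that fits into the previous domain. Their main result [4, Theorem 4.4] is the local $C^1$ convergence $v_s\to v^*$ on a domain $\Omega^*$ under three hypotheses:

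- **(H1)** $\Omega^*$ is contained in $\Omega_\infty=\bigcap_s\Omega_s$.
- **(H2)** An optimal controller exists on $\Omega^*$ and leaves it forward-invariant.
- **(H3)** The gradients and Hessians of the $v_s$ are bounded, uniformly in $s$, on compact subsets of $\Omega^*$.

They point out that $\Omega_\infty$ might be $\{0\}$, in which case the theorem is empty, and they ask for criteria that exclude this. We address two questions:

1. When does $\Omega_\infty$ contain a neighborhood of the origin?
2. If it does, which set is it, and what is needed for convergence on all of it?

Throughout, the initial level $c_0$ is finite. Both answers rest on the identity $c_s-c_{s+1}=\sup_{\Omega_s}(v_s-v_{s+1})$ of Theorem 3.3.

For the first question, let $h$ be nondegenerate. We prove that the domains do not collapse if the Hessians of the iterates are uniformly bounded near the origin. Given a linear bound on the gradients, the Hessians may even grow like $s^\gamma$ with $\gamma<1$, or be replaced by a scale-invariant Hölder bound with exponent above $1/3$. If these bounds hold on the whole of each $\Omega_s$, Theorem 4.4 proves (H1) and (H2), and gives a lower bound for the limiting level as well as convergence rates. If they hold only near the origin, or if the data and $u_0$ are analytic there, the same follows on a smaller sublevel set (Corollary 4.6). For degenerate $h$, collapse does occur (Theorem 5.1).

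For the second question, Theorem 4.1 dispenses with (H2) on the limiting sublevel set. For the convergence of the VFs, it also replaces (H3) by a one-sided integral condition on the divergence of $f+gu_s$, which may grow like $s\log s$. No gradient bound is needed there.

The method goes back to, among others, Leake and Liu [12], Saridis and Lee [15] and, in the linear-quadratic case, Kleinman [8]; see also [1]. Nested sublevel sets were introduced into PI by Lee, Park and Choi [13]. Their convergence theory assumes a $C^1$ optimal VF and, like that of [4], concerns the limit set. Kundu and Kunisch [10, Proposition 2] work with globally defined iterates and assume equicontinuous gradients and a $C^1$ limit. Quadratic rates under additional conditions are studied in [2]. Recent convergence results for semi-discrete schemes [3, 16] and viscous equations [6] rely on a regularization that is absent here.

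Uniform convergence on a fixed compact set, without bounds on the iterates, is stated in [14, Theorem 4.4], but this cannot hold in general. Take $\dot x=u$ in the plane, $u_0(x)=-x$, and $h=|x|^2$ plus a high radial bump near $(1,0)$. By symmetry, every iterate steers $(2,0)$ along the axis through the bump, although a detour is cheaper.

Section 2 treats a single PI step, and Section 3 the sequence of domains. Section 4 contains the convergence theorems and Section 5 the example of collapse. Section 6 lists open problems. The lemmas are proved in the Appendix.

## 2 Evaluating and improving a controller

We use the notion of admissibility from [4]. A domain is a non-empty, open and connected set.

**Definition 2.1.** Let $\Omega$ be a domain with $0\in\Omega$, and let $u\in C^\infty(\Omega,\mathbb R^M)$ with $u(0)=0$. The pair $(u,\Omega)$ is *admissible* if all trajectories of $b=f+gu$ starting in $\Omega$ stay in $\Omega$ and tend to $0$, and $Db(0)$ is Hurwitz.

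We take one result from [4, Theorem 2.4]. Under Assumption 1.1, the cost $v_u$ of an admissible pair belongs to $C^\infty(\Omega)$, is positive-definite, and is the unique $C^1$ solution of the GHJB equation for $u$.

The admissibility of the updated controller is also treated in [4], by an argument that uses the nondegeneracy of $h$. This property does not follow from Assumption 1.1, and Section 5 concerns a degenerate cost. We therefore give a proof that does not need it.

**Lemma 2.2.** *Let Assumption 1.1 hold, let $\Omega$ be bounded, and let $(u,\Omega)$ be admissible. Put $v=v_u$ and $u^+=-\frac12R^{-1}g^\top\nabla v$.*

1. *For every $w\in\mathbb R^M$, on $\Omega$,*
$$\langle f+gw,\nabla v\rangle+h+|w|_R^2=|w-u^+|_R^2-|u^+-u|_R^2.$$
2. *For every $r>0$ there is $m_r>0$ such that $v(x)\ge m_r$ if $|x|\ge r$. If $h$ is nondegenerate, then $v(x)\ge a|x|^2$ with $a>0$. Apart from $r$, these constants depend only on $f,g,h,R$ and a ball containing $\Omega$.*
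3. *The level $c=\liminf_{x\to\partial\Omega}v(x)$ is positive. The sets $\{v\le c'\}$ with $c'<c$ are compact, and $(u^+,\{v<c\})$ is admissible.*

*Proof.* See Appendix A.1. ∎

## 3 Contraction of the computational domains

Lemma 2.2 shows that the following iteration is well-defined.

**Algorithm 3.1 (domain-aware PI [4]).** Start from an admissible pair $(u_0,\Omega_{-1})$ with $\Omega_{-1}$ bounded. For $s=0,1,2,\dots$:

1. Solve (1.1) on $\Omega_{s-1}$.
2. Set $u_{s+1}=-\frac12R^{-1}g^\top\nabla v_s$.
3. Set $c_s=\liminf_{x\to\partial\Omega_{s-1}}v_s(x)$ and $\Omega_s=\{x\in\Omega_{s-1}: v_s(x)<c_s\}$.

The number $c_s$ is the supremum of all $c$ for which the closure of $\{v_s<c\}$ lies in $\Omega_{s-1}$. Hence these are the domains of [4, Definition 4.1].

**Assumption 3.2.** The initial level $c_0$ is finite.

This holds, for instance, if $v_0$ is bounded. If all levels are infinite, the domain never changes. Otherwise one can start counting at the first finite level.

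We write

$$
b_s=f+gu_s,\qquad \rho_s=|u_{s+1}-u_s|_R^2,\qquad d_s=v_s-v_{s+1},\qquad \Gamma=gR^{-1}g^\top .
$$

Lemma 2.2 and (1.1) give the following identities on $\Omega_s$:

$$
\langle f+gw,\nabla v_s\rangle+h+|w|_R^2=|w-u_{s+1}|_R^2-\rho_s\qquad(w\in\mathbb R^M), \tag{3.1}
$$

$$
\langle b_{s+1},\nabla d_s\rangle=-\rho_s,\qquad \rho_{s+1}=\tfrac14\nabla d_s^\top\Gamma\nabla d_s. \tag{3.2}
$$

To compare different domains, define $V_s=v_s$ on $\Omega_s$ and $V_s=c_s$ on $\mathbb R^N\setminus\Omega_s$.

**Theorem 3.3.** *Let Assumptions 1.1 and 3.2 hold.*

1. *We have $v^*\le v_{s+1}\le v_s$ on $\Omega_s$, and*
$$\delta_s:=\sup_{\Omega_s}d_s=c_s-c_{s+1}. \tag{3.3}$$
*In particular, $c_s$ decreases to a limit $c_\infty\ge0$, and $\sum_s\delta_s\le c_0$.*
2. *The functions $V_s$ decrease to a continuous function $V_\infty$, and on $\mathbb R^N$*
$$0\le V_s-V_\infty\le c_s-c_\infty,\qquad \min\{v^*,c_\infty\}\le V_\infty\le c_\infty. \tag{3.4}$$
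3. *If $c_\infty=0$, then $\Omega_\infty=\{0\}$. If $c_\infty>0$, then $G:=\{V_\infty<c_\infty\}$ is an open neighborhood of the origin contained in $\Omega_\infty$.*

*Proof.* **Part (1).** Since $v_{s+1}$ is the cost of a competing control, $v_{s+1}\ge v^*$. By (3.2), $d_s$ does not increase along the trajectories of $b_{s+1}$. These tend to $0$, so $d_s\ge0$. In particular $c_{s+1}\le c_s$, and all levels are finite.

The sets $\{v_s\le c'\}$ with $c'<c_s$ are compact. Hence $v_s(x)\to c_s$ as $x\to\partial\Omega_s$ within $\Omega_s$, and

$$
c_{s+1}=c_s-\limsup_{x\to\partial\Omega_s}d_s(x).
$$

It remains to show that this upper limit equals $\delta_s$. Follow $b_{s+1}$ backward in time from a point $x\in\Omega_s\setminus\{0\}$. By (3.1), $v_s$ then increases at a rate of at least $h$. The solution cannot stay in a compact set $\{v_s(x)\le v_s\le c'\}$, because $h$ has a positive minimum there. Thus $v_s\to c_s$ along it, and it approaches $\partial\Omega_s$. As $d_s$ does not decrease in backward time, $d_s(x)$ is at most the upper limit.

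**Part (2).** The boundary behavior of $v_s$ shows that $V_s$ is continuous. We claim that $0\le V_s-V_{s+1}\le c_s-c_{s+1}$. On $\Omega_{s+1}$ this is Part (1), and outside $\Omega_s$ it is trivial. On $\Omega_s\setminus\Omega_{s+1}$ it follows from $c_{s+1}\le v_{s+1}\le v_s<c_s$. Summation gives uniform convergence and the first half of (3.4). The second half follows from $\min\{v^*,c_s\}\le V_s\le c_s$.

**Part (3).** If $c_s<m_r$, then $\Omega_s\subset B_r(0)$ by Lemma 2.2. This proves the first statement. If $V_\infty(x)<c_\infty$, then (3.4) gives $V_s(x)<c_s$, so $x\in\Omega_s$ for every $s$. Finally, $V_\infty(0)=0$. ∎

In particular, the stopping test $\delta_s\le\varepsilon$ is always met for some $s\le c_0/\varepsilon$.

## 4 Convergence of the Policy Iteration

We first identify the limit. For a compact set $K\subset\Omega_\infty$, let

$$
M_s(K)=\min\Big\{\int_K(\operatorname{div}b_s)^+dx,\ \int_K(\operatorname{div}b_s)^-dx\Big\},
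$$

where the superscripts denote positive and negative parts.

**Theorem 4.1.** *Let Assumptions 1.1 and 3.2 hold, and let $O\subset\Omega_\infty$ be open and non-empty. Suppose that one of the following conditions is satisfied:*

- *(a) $\sum_s(1+M_s(K))^{-1}=\infty$ for every compact $K\subset O$;*
- *(b) $(\nabla v_s)_s$ is equicontinuous on every compact $K\subset O$.*

*Then the following statements hold.*

1. *We have $V_\infty(x)=v^*(x)$ at every $x$ from which an optimal trajectory stays in $O$. Under (b), $v_s\to V_\infty$ in $C^1_{\rm loc}(O)$.*
2. *If $O=\{V_\infty<c\}$ with $0<c\le c_\infty$, then $O=\{v^*<c\}$ and $V_\infty=v^*$ on $O$. If $O=G$, then*
$$\{v^*<c_\infty\}\subset\Omega_\infty\subset\{v^*\le c_\infty\},\qquad 0\le v_s-v^*\le c_s-c_\infty\ \text{ on }\Omega_s.$$
3. *If $O$ is as in Part (2) and (b) holds, then $u_s\to u^*:=-\frac12R^{-1}g^\top\nabla v^*$ locally uniformly on $O$. Closed-loop solutions for $u^*$ exist from every point of $O$. Each of them stays in $O$, tends to $0$ and is optimal.*

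Hypothesis (H3) implies both (a) and (b) for $O=\Omega^*$. Thus, under Assumption 3.2, Part (1) contains [4, Theorem 4.4].

*Proof.* We begin by showing that

$$
\liminf_{s\to\infty}\int_K\rho_s\,dx=0\qquad\text{for every compact }K\subset O. \tag{4.1}
$$

Under (b), the gradients are locally bounded, because $0\le v_s\le c_0$. The Arzelà–Ascoli theorem and Theorem 3.3 then give $v_s\to V_\infty$ in $C^1_{\rm loc}(O)$. Hence $\rho_s\to0$ locally uniformly.

Under (a), choose $\varphi\in C_c^\infty(O)$ with $0\le\varphi\le1$ and $\varphi=1$ on $K$. Put $K'=\operatorname{supp}\varphi$ and $I_s=\int\varphi^2\rho_s\,dx$. Identity (3.1) with $w=0$ and an integration by parts yield

$$
\int\varphi^2|u_{s+1}|_R^2\,dx=I_s+\int\big[\varphi^2h-v_s\operatorname{div}(\varphi^2f)\big]dx\le I_s+C.
$$

The function $F_s=\operatorname{div}(\varphi^2b_{s+1})$ has integral zero. By the last estimate and the Cauchy–Schwarz inequality,

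$$
\int F_s^+dx=\int F_s^-dx\le M_{s+1}(K')+C\big(1+I_s^{1/2}\big).
$$

From (3.2) we get $I_s=\int d_sF_s\,dx\le\delta_s\int F_s^+dx$. Young's inequality now gives

$$
I_s\le C\delta_s\big(1+M_{s+1}(K')\big)+C\delta_s^2 .
$$

Since $\sum_s\delta_s<\infty$, condition (a) forces $\liminf_s\delta_s(1+M_{s+1}(K'))=0$. This proves (4.1).

Next we show that every controlled trajectory $\mathbf x:[t_0,t_1]\to O$ with a bounded control $\mathbf u$ satisfies

$$
V_\infty(\mathbf x(t_0))\le\int_{t_0}^{t_1}\big[h(\mathbf x)+|\mathbf u|_R^2\big]dt+V_\infty(\mathbf x(t_1)). \tag{4.2}
$$

Let $\Phi_t(y)$ be the solution with the same control and $\Phi_{t_0}(y)=y$, and let $J(y)$ be its cost on $[t_0,t_1]$. For $y$ in a small ball $B$ around $\mathbf x(t_0)$, these solutions stay in a compact set $K\subset O$. The maps $\Phi_t$ are injective, and Liouville's formula bounds their Jacobian determinants from below by a positive constant. By (3.1),

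$$
v_s(y)\le J(y)+v_s(\Phi_{t_1}(y))+\int_{t_0}^{t_1}\rho_s(\Phi_t(y))\,dt .
$$

Average this inequality over $B$. The average of the last term is at most $C_B\int_K\rho_s\,dx$, which tends to zero along a subsequence. Hence the averaged inequality holds for $V_\infty$ without that term. Since $V_\infty$ is continuous, shrinking $B$ proves (4.2).

**Part (1).** Apply (4.2) to the optimal trajectory on intervals $[0,T_k]$ with $\mathbf x(T_k)\to0$. This gives $V_\infty(x)\le v^*(x)$. The reverse inequality holds on all of $\Omega_\infty$. The $C^1$ convergence was shown above.

**Part (2).** Take any $x\in\mathbb R^N$ and any competing trajectory from $x$, with cost $J$. Choose $T_k$ with $\mathbf x(T_k)\in O$ and $\mathbf x(T_k)\to0$.

If the trajectory stays in $O$ up to time $T_k$, then $V_\infty(x)\le J+V_\infty(\mathbf x(T_k))$. Otherwise, let $\tau<T_k$ be the last time at which $V_\infty(\mathbf x(\tau))\ge c$. Applying (4.2) on $[t,T_k]$ and letting $t\downarrow\tau$ gives $c\le J+V_\infty(\mathbf x(T_k))$.

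It follows that $v^*\ge\min\{V_\infty,c\}$. Together with (3.4),

$$
\min\{V_\infty,c\}=\min\{v^*,c\}\quad\text{on }\mathbb R^N .
$$

This is the first assertion. For $c=c_\infty$ we obtain $V_\infty\le v^*$ everywhere. The remaining assertions follow from (3.4) and from $v^*\le v_s<c_s$ on $\Omega_s$.

**Part (3).** The convergence of the feedbacks follows from Parts (1) and (2). Passing to the limit in (1.1) gives

$$
\langle f+gu^*,\nabla v^*\rangle=-h-|u^*|_R^2\quad\text{on }O.
$$

Closed-loop solutions exist by Peano's theorem. A solution from $x$ stays in the compact set $\{V_\infty\le V_\infty(x)\}\subset O$. It is therefore global and has a bounded control. It tends to $0$, because $v^*$ is a strict Lyapunov function on $O$. Integration shows that its cost is $v^*(x)$. ∎

We now turn to the survival of the domains. By (3.3), they collapse exactly when $\sum_s\delta_s/c_s=\infty$. We therefore need an estimate of the relative change of the VF that is valid up to the moving boundary. The following assumption makes no reference to $\Omega_\infty$, $v^*$ or an optimal controller.

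**Assumption 4.2.** The cost $h$ is nondegenerate. There are constants $\Lambda$, $\alpha$ and $\gamma$, with

$$
\text{either}\quad \tfrac13<\alpha<1\ \text{ and }\ 0\le2\gamma<3\alpha-1,\qquad\text{or}\quad \alpha=1\ \text{ and }\ \gamma=0,
$$

such that for all $s\ge0$ and all segments $[x,y]\subset\Omega_s$,

$$
|\nabla v_s(x)|\le\Lambda|x|,\qquad |\nabla v_s(x)-\nabla v_s(y)|\le\Lambda(1+s)^\gamma(|x|+|y|)^{1-\alpha}|x-y|^\alpha. \tag{4.3}
$$

If the Hessians satisfy $\|H_{v_s}\|\le\Lambda(1+s)^\gamma$ on $\Omega_s$ with some $\gamma<1$, the second inequality holds with an admissible $\alpha$ close to $1$.

Set $\beta=2\alpha/(1+\alpha)$ and $\ell_s=(1+s)^{\gamma/\alpha}$, and note that $\gamma/\alpha<1$. In the next two results, constants depend only on $f,g,h,R,\Lambda,\alpha,\gamma$ and a ball containing $\Omega_{-1}$.

**Lemma 4.3.** *Let Assumptions 1.1, 3.2 and 4.2 hold, and fix $n\ge0$. Then*

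$$a|x|^2\le v_{n+1}(x)\le v_n(x)\le v_0(x)\le\tfrac\Lambda2|x|^2\quad\text{on }\Omega_n. \tag{4.4}$$

*For $0\le s\le n$, put*

$$\eta_s=\sup_{x\in\Omega_n\setminus\{0\}}\frac{v_s(x)-v_{n+1}(x)}{|x|^2}.$$

*With a constant $C$ independent of $n$, $s$ and $m$,*

$$|\nabla v_s(x)-\nabla v_n(x)|\le C(\ell_n\eta_s)^{\beta/2}|x|\quad\text{on }\Omega_n, \tag{4.5}$$

$$\eta_{s+m}\le C(\ell_n\eta_s)^\beta\,\frac1m\sum_{k=1}^mk^{-\beta}\quad\text{for }1\le m\le n-s. \tag{4.6}$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.4.** *Let Assumptions 1.1, 3.2 and 4.2 hold. Define*

$$\varepsilon_s=(1+s)^{-q}\ \text{ with }\ q=\frac{2(\alpha-\gamma)}{1-\alpha}>1\quad\text{if }\alpha<1,\qquad \varepsilon_s=\omega^s\quad\text{if }\alpha=1,$$

*where $\omega\in(0,1)$ is a suitable constant. There are constants $\kappa,C>0$ for which the following statements hold.*

1. *The domains do not collapse. More precisely, $c_\infty\ge\kappa c_0$ and*
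$$G=\{v^*<c_\infty\}\subset\Omega_\infty\subset\{v^*\le c_\infty\}.$$
2. *We have $v^*\in C^1(G)$. The feedback $u^*=-\frac12R^{-1}g^\top\nabla v^*$ is optimal on $G$ and leaves $G$ forward-invariant.*
3. *For all $s\ge1$ and $x\in G$,*
$$0\le v_s(x)-v^*(x)\le C\varepsilon_s|x|^2,$$
$$|\nabla v_s(x)-\nabla v^*(x)|+|u_{s+1}(x)-u^*(x)|\le C(\ell_s\varepsilon_s)^{\beta/2}|x|\longrightarrow0 .$$

*Proof.* We first solve the recursion (4.6) for fixed $n$. The numbers $\eta_s$ do not increase with $s$, and $\eta_0\le\Lambda/2$.

If $\alpha=1$, then $\beta=\ell_n=1$. Choose $m$ with $Cm^{-1}\sum_{k\le m}k^{-1}\le\frac12$. Then $\eta_s\le C\omega^s$ for $s\le n$, where $\omega=2^{-1/m}$.

If $\alpha<1$, then (4.6) with $m=s$ gives

$$
\eta_{2s}\le C(\ell_n\eta_s/s)^\beta\qquad(2\le2s\le n).
$$

Put $\nu=\beta/(1-\beta)=2\alpha/(1-\alpha)$ and $z_k=(2^k/\ell_n)^\nu\eta_{2^k}$. Then $z_0\le\Lambda/2$ and $z_{k+1}\le C2^\nu z_k^\beta$. Since $\beta<1$, the $z_k$ are bounded independently of $n$. By monotonicity, $\eta_s\le C(\ell_n/s)^\nu$ for $1\le s\le n$. Note that $\nu(1-\gamma/\alpha)=q$.

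In both cases, for $s\le n\le2s$ and $x\in\Omega_n$, we obtain with (4.5) that

$$
0\le v_s(x)-v_{n+1}(x)\le C\varepsilon_s|x|^2,\qquad |\nabla v_s(x)-\nabla v_n(x)|\le C(\ell_s\varepsilon_s)^{\beta/2}|x|. \tag{4.7}
$$

Take $n=s$ in (4.7). By (4.4), $d_s\le C\varepsilon_sv_s$ on $\Omega_s$, so $\delta_s\le C\varepsilon_sc_s$. Also $v_{s+1}\ge(2a/\Lambda)v_s$ on $\Omega_s$, so $c_{s+1}\ge(2a/\Lambda)c_s$. Identity (3.3) therefore yields

$$
\frac{c_\infty}{c_0}\ge\prod_{s=0}^\infty\max\Big\{\frac{2a}\Lambda,\ 1-C\varepsilon_s\Big\}=:\kappa .
$$

This product is positive because $\sum_s\varepsilon_s<\infty$.

The sequence $\ell_s\varepsilon_s$ is geometric or a negative power of $1+s$, since $\gamma/\alpha<1<q$. We may thus sum (4.7) over the indices $s,2s,4s,\dots$. On $\Omega_\infty$ this gives $v_s-V_\infty\le C\varepsilon_s|x|^2$, and it shows that the second inequality of (4.7) holds for all $n\ge s\ge1$.

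Hence $(\nabla v_s)_s$ converges uniformly on $G$, and condition (b) of Theorem 4.1 holds with $O=G$. That theorem completes Parts (1) and (2). Letting $n\to\infty$ proves Part (3). ∎

For the survival of a domain, the bounds are needed only near the origin. For analytic data they hold there automatically, by the classical Newton argument on shrinking complex balls that goes back to Kolmogorov [9].

**Lemma 4.5.** *Let Assumptions 1.1 and 3.2 hold, let $h$ be nondegenerate, and let $f,g,h,u_0$ be real-analytic near $0$. Then, for some $r>0$,*

$$\sup_{s\ge0}\ \sup_{\Omega_s\cap B_r(0)}\|H_{v_s}\|<\infty. \tag{4.8}$$

*Proof.* See Appendix A.3. ∎

**Corollary 4.6.** *Let Assumptions 1.1 and 3.2 hold, and let $h$ be nondegenerate. Suppose that one of the following conditions is satisfied:*

- *(i) For some $r>0$, the bounds (4.3) hold on segments in $\Omega_s\cap B_r(0)$, with exponents as in Assumption 4.2.*
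- *(ii) The bound (4.8) holds for some $r>0$.*
- *(iii) The maps $f,g,h,u_0$ are real-analytic near $0$.*

*Then $c_\infty>0$. Moreover, there is $c>0$ such that $\{v^*<c\}\subset\Omega_\infty$ and Parts (2) and (3) of Theorem 4.4 hold with $\{v^*<c\}$ in place of $G$. In cases (ii) and (iii), this is true with $\alpha=1$ and $\gamma=0$, so the rates are geometric.*

*Proof.* By Lemma 4.5, (iii) implies (ii). Use Lemma 2.2 to choose $c_0'\in(0,c_0)$ such that $\Omega'_{-1}=\{v_0<c_0'\}\subset B_r(0)$. Run Algorithm 3.1 from the admissible pair $(u_0,\Omega_{-1}')$, and denote its domains and levels by $\Omega_s'$ and $c_s'$.

We claim that $\Omega_{s-1}'\subset\Omega_{s-1}$ and that both runs have the same $u_s$ and $v_s$ on $\Omega'_{s-1}$. Assume this for some $s$, and let $0<c'<c_s'$. The set $K=\{x\in\Omega'_{s-1}:v_s(x)\le c'\}$ is a compact neighborhood of $0$, and $v_s=c'$ on $\partial K$. A trajectory of $b_s$ starting in $\Omega_{s-1}\setminus K$ must meet $\partial K$. Hence $v_s\ge c'$ on $\Omega_{s-1}\setminus K$. It follows that $c_s\ge c_s'$ and $\Omega_s'\subset\Omega_s$, and the claim carries over to $s+1$.

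It now suffices to apply Theorem 4.4 to the second run and to take $c=c'_\infty$. In case (i), Assumption 4.2 holds for this run.

In case (ii), let $L$ bound the Hessians. Only the first inequality of (4.3) needs proof. Starting at $x\in\Omega_s'$, the function $v_s$ decreases in the direction $-\nabla v_s(x)$ over the distance $|\nabla v_s(x)|/L$. This segment therefore stays in $\Omega_s'$. Taylor's formula and $v_s\ge0$ give

$$
|\nabla v_s(x)|^2\le2Lv_s(x)\le2Lv_0(x)\le C|x|^2 . \qquad ∎
$$

Case (iii) applies to the Van der Pol problem with linear initial feedback in [4, Section 5]. For the exact iteration, it proves the absence of collapse that was observed there numerically.

## 5 An example of collapsing domains

We now show that nondegeneracy cannot be omitted from Theorem 4.4 or Corollary 4.6. Consider

$$
\dot x_1=x_2,\quad \dot x_2=u,\qquad h(x)=(x_1^2+x_2^2)^k,\quad R=1,\qquad u_0(x)=-x_1-\lambda x_2, \tag{5.1}
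$$

with $\lambda=(1+\sqrt2)^{1/2}$. For $h=0$, the iteration is Newton's method for a Riccati equation with singular derivative, a situation analyzed in [7]. Our choice of $u_0$ makes this iteration self-similar. Each step then cuts a fixed fraction off the current ellipse, and the domains shrink before $h$ has an effect.

**Theorem 5.1.** *For every sufficiently large integer $k$, there is an ellipse $\Omega_{-1}$ such that $(u_0,\Omega_{-1})$ is admissible for (5.1), Assumptions 1.1 and 3.2 hold, and*

$$|\nabla v_s(x)|\le C|x|,\quad \|H_{v_s}(x)\|\le C\quad(x\in\Omega_s),\qquad \Omega_s\subset B_{C(0.9)^s}(0)$$

*for all $s$. In particular, $\Omega_\infty=\{0\}$.*

*Proof.* **Step 1: Rescaling.** Let $\theta=2^{-1/2}$ and $D=\operatorname{diag}(1,\theta)$, and put

$$
U_s(z)=\theta^{-2s}u_s(D^sz),\qquad W_s(z)=\theta^{-3s}v_s(D^sz).
$$

In the time $\tau=\theta^st$, the closed loop reads $z'=(z_2,U_s(z))$, and

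$$
W_s=\int_0^\infty\big[4^sh(D^sz(\tau))+U_s(z(\tau))^2\big]d\tau,\qquad U_{s+1}(z)=-(\partial_2W_s)(Dz). \tag{5.2}
$$

Define

$$
U(z)=-z_1-\lambda z_2,\qquad Az=(z_2,U(z)),\qquad W(z)=\frac{z_1^2}{2\lambda}+z_1z_2+\theta\lambda z_2^2 .
$$

The form $W$ is positive-definite. Using $(\sqrt2-1)\lambda^2=1$, one checks that

$$
\nabla W^\top Az+U^2=0,\qquad -(\partial_2W)(Dz)=U(z).
$$

Thus $(U,W)$ is a fixed point of (5.2) when $h$ is dropped. For $\zeta=(\lambda,-\frac13)$ we have

$$
\frac{W(D^{-1}\zeta)}{W(\zeta)}=\frac{9-4\sqrt2}{3+\sqrt2}=5-3\sqrt2<0.76. \tag{5.3}
$$

**Step 2: The influence of $h$.** On $\mathbb C^2$, let $|z|_*^2=|z_1|^2+|z_2|^2+2\epsilon\operatorname{Re}(z_1\bar z_2)$. Then

$$
\operatorname{Re}\langle Az,z\rangle_*=-\lambda|z_2|^2+\epsilon\big(|z_2|^2-|z_1|^2-\lambda\operatorname{Re}(z_1\bar z_2)\big).
$$

Fix $\epsilon>0$ so small that this is at most $-2\mu|z|_*^2$ for some $\mu>0$, and such that

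$$
\|D\|_*\le1.01,\qquad \|D^{-1}\|_*\le1.5,\qquad |z|^2\le2|z|_*^2 .
$$

Let $r_s=\frac12(0.9)^s$ and $\mathcal B_s=\{z\in\mathbb C^2:|z|_*<r_s\}$, and let $0<\epsilon_0\le\min\{\mu,1\}$.

We claim that, for large $k$, the recursion (5.2) started at $U$ defines holomorphic functions $\hat U_s=U+E_s$ and $\hat W_s$ on $\mathcal B_s$ with

$$
|E_s(z)|\le\epsilon_0|z|_*\Big(\frac{|z|_*}{r_s}\Big)^{2k-2},\qquad |\hat W_s(z)-W(z)|\le C_1\epsilon_0|z|_*^2\Big(\frac{|z|_*}{r_s}\Big)^{2k-2}. \tag{5.4}
$$

Here $C_1$ is independent of $s$, $k$ and $\epsilon_0$.

We have $E_0=0$. Assume the bound for $E_s$. Then the solutions of $z'=Az+(0,E_s(z))$ in $\mathcal B_s$ satisfy $|z(\tau)|_*\le e^{-\mu\tau}|z(0)|_*$. Hence $\hat W_s$ is holomorphic, and

$$
\hat W_s-W=\int_0^\infty\big[4^sh(D^sz)+E_s\,(2U+\partial_2W)+E_s^2\big]d\tau .
$$

For large $k$ we have $4^s2^kr_s^{2k-2}\le\epsilon_0$ for all $s$. The first term of the integrand is then at most $\epsilon_0|z|_*^2(|z|_*/r_s)^{2k-2}$ in modulus, and the bound for $\hat W_s$ follows.

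For $z\in\mathcal B_{s+1}$, apply Cauchy's estimate in the second variable on the disc of radius $0.04|z|_*$ around $Dz$. Its points have norm at most $1.05|z|_*<0.945\,r_s$. Therefore

$$
|E_{s+1}(z)|\le28\,C_1(0.945)^{2k-2}\,\epsilon_0|z|_*\Big(\frac{|z|_*}{r_{s+1}}\Big)^{2k-2}.
$$

For large $k$, this closes the induction. We fix $\epsilon_0$, and then $k$, such that (5.4) implies

$$
0.99\,W\le\hat W_s\le1.01\,W\quad\text{on }\mathcal B_s\cap\mathbb R^2. \tag{5.5}
$$

**Step 3: The domains.** Let $\Omega_{-1}=\{x\in\mathbb R^2:|x|_*<r\}$ with $0<r<r_0$. The pair $(u_0,\Omega_{-1})$ is admissible, and $c_0\to0$ as $r\to0$. Put $Z_s=D^{-s}\Omega_s$ and $l_s=\theta^{-3s}c_s$. For small $r$, we prove by induction that

$$
D^{-s}\Omega_{s-1}\subset\mathcal B_s,\qquad W_s=\hat W_s\ \text{ on }D^{-s}\Omega_{s-1},\qquad l_s\le(0.8)^sc_0 .
$$

This is clear for $s=0$. If it holds for $s$, then $0.99\,W<(0.8)^sc_0$ on $Z_s$. Since $0.8<0.9^2$, one choice of $r$, independent of $s$, ensures that

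$$
Z_s\subset\{|z|_*\le r_s/2\}. \tag{5.6}
$$

Hence $D^{-1}Z_s\subset\{|z|_*\le0.75\,r_s\}\subset\mathcal B_{s+1}$. On $D^{-1}Z_s$ we have $U_{s+1}=\hat U_{s+1}$. This set is forward-invariant for the corresponding closed loop, so $W_{s+1}=\hat W_{s+1}$ there.

Now let $z$ move along the ray through $\zeta$ to its first point on $\partial Z_s$. Then $W_s(z)\to l_s$. By (5.3) and (5.5),

$$
l_{s+1}\le\limsup W_{s+1}(D^{-1}z)\le0.76\cdot\frac{1.01}{0.99}\,l_s\le0.8\,l_s .
$$

This completes the induction, and (5.6) gives the asserted inclusion for $\Omega_s$.

Finally, (5.4) and Cauchy's estimates give $\|H_{W_s}\|\le C$ and $|\nabla W_s(z)|\le C|z|$ on $Z_s$. Scaling back yields $\|H_{v_s}\|\le C\theta^s$ and $|\nabla v_s(x)|\le C\theta^s|x|$ on $\Omega_s$. ∎

## 6 Conclusion and outlook

When the initial level is finite, the contraction of the domains measures exactly the progress of the iteration. For nondegenerate costs, the bounds of Assumption 4.2 imply that a sublevel set of $v^*$ survives and carries an optimal controller, and they yield convergence rates on it. Hypotheses (H1) and (H2) thus become conclusions. For analytic data, collapse is impossible if $h$ is nondegenerate, and it can occur if $h$ is degenerate.

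Three questions remain open here. We do not know whether collapse can occur for nondegenerate $C^\infty$ data when no bound on the iterates is assumed. We do not know whether the exponent $1/3$ is optimal. Finally, for analytic data we have proved convergence to $v^*$ without further hypotheses only on some sublevel set. Convergence on all of $G$ still requires condition (a) or (b) of Theorem 4.1.

## A Proofs

### A.1 Proof of Lemma 2.2

**Part (1).** Since $g^\top\nabla v=-2Ru^+$, we have

$$
\langle gw,\nabla v\rangle+|w|_R^2=|w-u^+|_R^2-|u^+|_R^2 .
$$

Subtract the same identity for $w=u$ and use the GHJB equation.

**Part (2).** As long as a closed-loop trajectory satisfies $|\mathbf x|\ge r/2$, we have

$$
|\dot{\mathbf x}|\le C(1+|u|)\le C_r\big(h+|u|_R^2\big).
$$

A trajectory from $|x|\ge r$ travels at least the distance $r/2$ in this region. Hence $v(x)\ge r/(2C_r)$.

If $h$ is nondegenerate, then $|x|^2\le Ch(x)$ on $\Omega$. Since also $|f(x)|\le C|x|$,

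$$
-\tfrac d{dt}|\mathbf x|^2\le C|\mathbf x|\big(|\mathbf x|+|u|\big)\le a^{-1}\big(h+|u|_R^2\big)
$$

for some $a>0$. Integration gives $v(x)\ge a|x|^2$.

**Part (3).** Part (2) gives $c>0$. For $c'<c$, the set $\{v\le c'\}$ is relatively closed in $\Omega$ and does not accumulate at $\partial\Omega$, so it is compact. Part (1) with $w=u^+$ gives

$$
\langle f+gu^+,\nabla v\rangle\le-h-|u^+-u|_R^2. \tag{A.1}
$$

By Lyapunov's argument, the trajectories of $f+gu^+$ starting in $\{v<c\}$ stay in this set and tend to $0$. In particular, the set is connected. Also $u^+(0)=0$, because $\nabla v(0)=0$.

For the spectrum we use a standard argument from the theory of Riccati equations; cf. [11]. Put

$$
A=D(f+gu)(0),\qquad E=D(u^+-u)(0),\qquad A^+=D(f+gu^+)(0)=A+g(0)E .
$$

The second-order terms of (A.1) give

$$
\operatorname{Re}\big(\bar z^\top H_v(0)A^+z\big)\le-\bar z^\top E^\top REz\qquad(z\in\mathbb C^N).
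$$

Suppose that $A^+z=\lambda z$ with $z\ne0$ and $\operatorname{Re}\lambda\ge0$. The left-hand side is nonnegative, because $H_v(0)$ is positive semidefinite. Hence $Ez=0$ and $Az=\lambda z$. This is impossible, since $A$ is Hurwitz. ∎

### A.2 Proof of Lemma 4.3

**Bounds for the VFs.** Let $r$ be the distance from $0$ to $\partial\Omega_0$. Integrating (4.3) along rays gives $v_0\le\frac\Lambda2|x|^2$ on $B_r(0)$, and hence $c_0\le\frac\Lambda2r^2$. For $x\in\Omega_0$ with $|x|\ge r$, we then have $v_0(x)<c_0\le\frac\Lambda2|x|^2$. With Lemma 2.2 and Theorem 3.3, this proves (4.4).

**Segments inside $\Omega_n$.** Identity (3.1) with $w=0$ gives $h\le|f||\nabla v_n|+|u_{n+1}|_R^2$. Thus

$$
|x|^2\le C|x||\nabla v_n(x)|+C|\nabla v_n(x)|^2,
$$

which implies $|\nabla v_n(x)|\ge a_1|x|$ with a constant $a_1>0$. Choose $\sigma>0$ with $\sigma^\alpha\le\frac1{10}$ and $5\Lambda\sigma^\alpha<a_1/2$.

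Fix $x\in\Omega_n\setminus\{0\}$, and put $e=-\nabla v_n(x)/|\nabla v_n(x)|$. Let $\xi$ be one of the vectors

$$
e,\quad e+\tfrac12e_1,\quad\dots,\quad e+\tfrac12e_N,
$$

where the $e_i$ are the standard unit vectors. Then $|\xi|\le\frac32$ and $\langle\nabla v_n(x),\xi\rangle\le-a_1|x|/2$.

For $0\le t\le\sigma/\ell_n$, let $y_t=x+t|x|\xi$, so that $0<|y_t|\le2|x|$. As long as $[x,y_t]\subset\Omega_n$, the bound (4.3) gives

$$
|\langle\nabla v_j(y_t)-\nabla v_j(x),\xi\rangle|\le5\Lambda(\ell_nt)^\alpha|x|\qquad(0\le j\le n). \tag{A.2}
$$

For $j=n$, this shows that $v_n$ decreases along the segment. The segment therefore cannot leave the compact set $\{v_n\le v_n(x)\}\subset\Omega_n$. Hence (A.2) holds for all $t\le\sigma/\ell_n$, however close $x$ is to the boundary.

**A counting estimate.** The next step is a version, for families of functions, of Glaeser's inequality for nonnegative functions [5]. Let $\psi_1,\dots,\psi_m$ be functions of the form $v_i-v_j$ with $s\le i\le j\le n$, and suppose that

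$$
\psi_1+\dots+\psi_m\le v_s-v_{n+1}\quad\text{on }\Omega_n .
$$

Assume that $k\ge1$ of them satisfy $|\langle\nabla\psi(x),\xi\rangle|\ge p|x|$ for some $p>0$. By (4.3), $p\le3\Lambda$. We may therefore take

$$
t=\frac\sigma{\ell_n}\Big(\frac p{3\Lambda}\Big)^{1/\alpha}\le\frac\sigma{\ell_n}.
$$

By (A.2), $\langle\nabla\psi,\xi\rangle$ differs from its value at $x$ by at most $p|x|/2$ on $[x,y_t]$. Since $\psi\ge0$, each of the $k$ functions satisfies

$$
\psi(x)+\psi(y_t)\ge|\psi(y_t)-\psi(x)|\ge\tfrac12pt|x|^2 .
$$

Summing over them gives $kpt/2\le5\eta_s$, that is, $p^2\le C(\ell_n\eta_s/k)^\beta$.

Thus the $k$-th largest of the numbers $|\langle\nabla\psi_i(x),\xi\rangle|^2$ is at most $C(\ell_n\eta_s/k)^\beta|x|^2$. Each $e_i$ is twice the difference of two of the vectors $\xi$. It follows that

$$
\sum_{i=1}^m|\nabla\psi_i(x)|^2\le C(\ell_n\eta_s)^\beta|x|^2\sum_{k=1}^mk^{-\beta}\qquad(x\in\Omega_n). \tag{A.3}
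$$

The choice $m=1$ and $\psi_1=v_s-v_n$ proves (4.5).

**The recursion.** Let $\mathbf x(t)$ be the trajectory of $b_{n+1}$ from $x\in\Omega_n$. It stays in $\Omega_n$. By nondegeneracy and (4.4),

$$
\int_0^\infty|\mathbf x(t)|^2dt\le Cv_{n+1}(x)\le C|x|^2 .
$$

Integrating (3.1) with $w=u_{n+1}(\mathbf x(t))$ gives

$$
v_j(x)-v_{n+1}(x)\le\int_0^\infty\rho_j(\mathbf x(t))\,dt\qquad(j\le n).
$$

Sum this over $j=s+1,\dots,s+m$. By monotonicity, the left-hand side is at least $m\,(v_{s+m}-v_{n+1})(x)$. On the right, $\rho_j\le C|\nabla d_{j-1}|^2$ by (3.2). The functions $d_s,\dots,d_{s+m-1}$ have the sum $v_s-v_{s+m}\le v_s-v_{n+1}$, so (A.3) applies to them at every point of the trajectory. This yields (4.6). ∎

### A.3 Proof of Lemma 4.5

Suppose that a holomorphic vector field vanishes at $0\in\mathbb C^N$ and has a Hurwitz Jacobian there. Its real-time flow then contracts small balls of a suitable Hermitian norm exponentially. The integral of a holomorphic function of order $O(|z|^2)$ along this flow is holomorphic. By induction, every $u_s$ and every $v_s$ is therefore analytic near $0$.

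The matrices $P_s=\frac12H_{v_s}(0)$ decrease and satisfy $P_s\ge aI$. They converge to some $P>0$, and

$$
Db_{s+1}(0)=Df(0)-\Gamma(0)P_s\longrightarrow A:=Df(0)-\Gamma(0)P .
$$

Passing to the limit in the second-order terms of (1.1) gives $PA+A^\top P\le-\frac12H_h(0)$. In the norm $|z|_*^2=\bar z^\top Pz$, we thus have $\operatorname{Re}\langle Az,z\rangle_*\le-3\mu|z|_*^2$ for some $\mu>0$.

Let $\epsilon>0$ be small. Choose first $s_0$ large and then $r$ small. Then $\Gamma$, $v_{s_0}$, $\hat b_0:=b_{s_0+1}$ and $\hat d_0:=d_{s_0}$ extend to bounded holomorphic maps on $\{|z|_*<2r\}$, and the case $j=0$ of

$$
|\hat b_j(z)-Az|_*\le(2-2^{-j})\mu|z|_*,\qquad |\hat d_j(z)|\le\epsilon\,8^{-j}|z|_*^2\qquad\text{on }\mathcal D_j \tag{A.4}
$$

holds, where $\mathcal D_j=\{|z|_*<(1+2^{-j})r\}$. The constants below do not depend on $j$, $\epsilon$, $s_0$ or $r$.

Assume (A.4) for some $j$. Cauchy's estimate on discs of radius $2^{-j-2}|z|_*$ gives $|\nabla\hat d_j(z)|\le C\epsilon4^{-j}|z|_*$ on $\mathcal D_{j+1}$. For small $\epsilon$, the field

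$$
\hat b_{j+1}=\hat b_j+\tfrac12\Gamma\nabla\hat d_j
$$

therefore satisfies the first bound of (A.4) with $j+1$ in place of $j$. Its trajectories in $\mathcal D_{j+1}$ obey $|z(t)|_*\le e^{-\mu t}|z(0)|_*$.

Define $\hat d_{j+1}$ as the integral of $\frac14\nabla\hat d_j^\top\Gamma\nabla\hat d_j$ along these trajectories. It is holomorphic, and for small $\epsilon$,

$$
|\hat d_{j+1}(z)|\le C\epsilon^216^{-j}|z|_*^2\le\epsilon\,8^{-j-1}|z|_*^2 .
$$

Thus (A.4) holds for all $j$.

By (3.2) and induction, $\hat b_j=b_{s_0+j+1}$ and $\hat d_j=d_{s_0+j}$ on $\Omega_{s_0+j}\cap\mathcal D_j$. Here we use that a trajectory of $b_{s_0+j+1}$ starting in this intersection stays in both sets. Consequently, for $s\ge s_0$,

$$
v_s=v_{s_0}-\sum_{j<s-s_0}\hat d_j\quad\text{on }\Omega_s\cap\{|x|_*<r\}.
$$

The right-hand sides are holomorphic and uniformly bounded on $\{|z|_*<r\}$. Cauchy's estimates bound their Hessians on $\{|z|_*<r/2\}$. The finitely many indices $s<s_0$ are covered by shrinking the ball, which proves (4.8). ∎
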